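\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\title{The Skorokhod Distance between Polygonal Traces\\ at All Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Skorokhod distance} between two traces weighs a timing error against a value error, so it depends on the unit in which time is measured. Its values for all choices of the unit are recorded by the \emph{trade-off curve}, which gives the least value error possible under each bound on the timing error. Majumdar and Prabhu compute the distance between polygonal traces with $m$ segments, for one choice of the unit, by searching among $O(m^3)$ critical values.

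We show that cubically many of these values can each be the answer, for a single pair of traces and over a whole interval of time scales. In every fixed dimension $n\geq 2$, under the $L_1$, $L_2$ and $L_\infty$ norms, the trade-off curve has $\Theta(m^3)$ pieces in the worst case. Irregular sampling is necessary for this. If both traces are sampled with one common step, the worst case is quadratic up to a polylogarithmic factor. If the sampling steps differ by a factor of at most $\rho\leq m$, the maximum number of flat parts of the curve is $\Omega(\rho m^2)$ and $O(\rho m^2\log(2m/\rho))$, in every normed space of dimension at least two.
\end{abstract}

\section{Introduction}

An implementation can deviate from its model by producing wrong values, and also by producing the right values at wrong times. The Skorokhod metric accounts for both. A \emph{retiming} $r$, that is, an increasing bijection of the time interval, is applied to one trace, and we pay for the larger of the timing error and the remaining value error. These errors have different physical units, so the user must choose an exchange rate $\lambda>0$. The resulting distance is
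\[
S_\lambda(x,y)=\inf_r\ \max\Big(\lambda\cdot\sup_t|r(t)-t|,\ \sup_t\norm{x(t)-y(r(t))}\Big).
\]

Majumdar and Prabhu~\cite{MP} showed how to compute this distance for polygonal traces in $\reals^n$. For traces with $m$ segments, their algorithm lists $O(m^3)$ \emph{critical values} and runs a binary search over them. They observe that any weighting can be handled by rescaling the input. They also note that parametric search avoids writing down the list, and takes $O(m^2\log m)$ time in fixed dimension.

It is seldom clear in advance which $\lambda$ is appropriate. One would prefer to know, for every timing tolerance $\tau$, the least value error $E(\tau)$ that can be achieved. This \emph{trade-off curve} determines $S_\lambda$ for all $\lambda$. Since a single distance can be found while ignoring almost all critical values, one may hope that the whole curve has near-quadratic size too. We show that this depends on how the traces are sampled.

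\head{Our Contributions.}
We consider two polygonal traces on a common time interval. Their \emph{sampling ratio} is the longest duration of a segment divided by the shortest. A \emph{plateau} is a flat part of the trade-off curve. At a positive value, it corresponds to an interval of weights $\lambda$ over which the distance does not change.

For all $1\leq\rho\leq m$ and every norm on the plane, we construct traces with sampling ratio at most $\rho$ and $\Omega(\rho m^2)$ plateaus. With $\rho=m$, cubically many critical values are each the true distance on an interval of time scales. Hence the near-quadratic running time for one scale cannot be extended to listing the distance at all scales. No complexity assumption is needed for this conclusion.

We prove that the construction is close to optimal. In any normed space there are $O(\rho m^2\log(2m/\rho))$ plateaus. In fixed dimension under $L_1$, $L_2$ or $L_\infty$, the entire curve, including its sloped parts, has $O(m^3)$ pieces. It has only $O(m^2\log^4 m)$ pieces when $\rho=1$. The bounds that depend on $\rho$ come from a multiscale argument, which charges each plateau to a pair of nearby vertices on a coarsened grid.

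\head{Related Work.}
The closest work is~\cite{MP}, which builds on the free space and the critical values of Alt and Godau~\cite{AG} for the Fr\'echet distance. It is applied to conformance testing in~\cite{DMP}. Separate tolerances for time and value are used in~\cite{AMF}, for a notion of closeness that does not preserve the order of events.

A single Fr\'echet distance can be computed in near-quadratic time without parametric search~\cite{HR}, and logarithmic factors can be saved~\cite{CH}. Strongly subquadratic time would refute the Strong Exponential Time Hypothesis~\cite{Bri}. Free spaces that depend on a parameter also arise when one curve is translated or scaled to fit the other~\cite{Blank,BBHNW}. Those papers seek one optimal transformation. Here the norm changes, and we ask for the answer at every parameter value. We know of no earlier bounds on the size of the Skorokhod trade-off curve.

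Some of our tools are borrowed. The paths of Section~\ref{sec:graph} are a combinatorial form of the certificates of non-reachability in~\cite{BKN}. Exchanging crossing paths is a standard way to describe reachability in planar graphs~\cite{Sub}. Our construction passes through the problem of visiting balls in a prescribed order, studied in~\cite{GHMS}.

\head{Outline of the Paper.}
Section~\ref{sec:setting} defines the trade-off curve. Section~\ref{sec:graph} describes it by paths in a directed graph. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower} gives the construction; the latter depends only on Section~\ref{sec:setting}. Section~\ref{sec:final} combines the results, and Section~\ref{sec:conclusion} lists open questions.

\section{Skorokhod Distances and Time Scales}
\label{sec:setting}

Let $x,y$ be continuous maps from $[0,T]$ to a normed space. We assume that they are \emph{polygonal}: $x$ is affine between consecutive sample times $0=t_0<\dots<t_{m_x}=T$, and $y$ is affine between consecutive sample times $0=s_0<\dots<s_{m_y}=T$. Let $m_x,m_y\leq m$. The sampling ratio is taken over the segments of both traces together. If it equals $1$, the traces are \emph{uniformly sampled}.

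\begin{definition}[Trade-off Curve]
For $\tau\geq0$, let
\[
E(\tau)=\inf\big\{\norm{x-y\circ r}_{\sup}\ :\ r\text{ is a retiming with }\norm{r-\id}_{\sup}\leq\tau\big\}.
\]
A \emph{plateau} of a function is a maximal interval of positive length on which it is constant. We say that $E$ has at most $k$ \emph{pieces} if $[0,\infty)$ can be divided into $k$ intervals, in the interior of each of which $E^2$ is a polynomial of degree at most two.
\end{definition}

The function $E$ is non-increasing, and it is constant on $[T,\infty)$. Different plateaus have different values, so there are at least as many pieces as plateaus.

\begin{proposition}[From the Trade-off Curve to Distances]
\label{prop:scales}
We have $S_\lambda(x,y)=\inf_\tau\max(\lambda\tau,E(\tau))$. The functions $E$ and $\lambda\mapsto S_\lambda(x,y)$ have the same positive plateau values.
\end{proposition}
\begin{proof}
The formula follows by grouping retimings according to their timing error. Since $E$ is non-increasing, it gives
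\[
\min(\lambda\tau,E(\tau))\leq S_\lambda\leq\max(\lambda\tau,E(\tau))\qquad\text{for all }\tau.
\]
If $E(\tau)=\epsilon>0$ for an interval of $\tau>0$, then $S_{\epsilon/\tau}=\epsilon$ for all these $\tau$. Conversely, let $S_\lambda=\epsilon>0$ on an open interval, take $\lambda$ in it, and put $\tau=\epsilon/\lambda$. If $E(\tau)<\epsilon$, a slightly smaller weight gives a distance below $\epsilon$. If $E(\tau)>\epsilon$, a slightly larger weight gives a distance above $\epsilon$. Thus $E(\tau)=\epsilon$.
\end{proof}

The \emph{height} of a point of the square $[0,T]^2$ is $h(t,s)=s-t$, and its \emph{cost} is $\norm{x(t)-y(s)}$. The \emph{$\tau$-band} is the set of points with $|h|\leq\tau$. A \emph{matching} is a curve from $(0,0)$ to $(T,T)$ which is non-decreasing in both coordinates. Its cost is the largest cost of one of its points. As in~\cite{MP}, strict monotonicity does not affect the infimum.

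\begin{lemma}
\label{lem:matching}
$E(\tau)$ is the minimum cost of a matching in the $\tau$-band.
\end{lemma}
\begin{proof}
The graph of a retiming is a matching. Conversely, let $\gamma$ be a matching in the band, parameterized by $\theta\in[0,1]$. For $0<\eta<1$, the curve $(1-\eta)\gamma(\theta)+\eta\theta(T,T)$ is the graph of a retiming and lies in the band. Its cost tends to that of $\gamma$ as $\eta\to0$. Matchings parameterized by $t+s$ are $1$-Lipschitz, so the minimum exists by the Arzel\`a--Ascoli theorem.
\end{proof}

\section{From the Free Space to a Directed Graph}
\label{sec:graph}

The lines $t=t_i$ and $s=s_j$ divide the square into \emph{cells}, whose sides we call \emph{edges}. The cost is convex on each cell. We write $(i,j)$ for the vertex $(t_i,s_j)$, and we discard the two vertices $(0,0)$ and $(m_x,m_y)$. We write $p\succeq q$ if the point $p$ is weakly to the left of, and weakly above, the point $q$. The \emph{lower} and \emph{higher} ends of an edge are named according to $h$.

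A \emph{route} is a sequence of cells from the bottom left cell to the top right cell, moving right or up at each step. It divides the vertices into those \emph{below} it and those \emph{above} it. A set of vertices is the set below some route exactly when it contains the bottom and right sides of the square, avoids the top and left sides, and contains $q$ whenever it contains some $p\succeq q$.

\begin{definition}[Arcs and Thresholds]
We join the vertices by four kinds of arcs, each carrying a \emph{threshold}.
\begin{enumerate}
\item An \emph{order arc} $p\to q$ whenever $p\succeq q$ and $p\neq q$. Its threshold is $\infty$.
\item A \emph{border arc} along each edge on the boundary of the square, from its lower to its higher end, unless one end was discarded. Its threshold is $\infty$.
\item A \emph{row arc} $(i,j)\to(k,j+1)$ for $0<i\leq k<m_x$. Its threshold is
\[
\min_{s_j\leq s\leq s'\leq s_{j+1}}\max\big(\norm{x(t_i)-y(s)},\norm{x(t_k)-y(s')}\big).
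\]
\item A \emph{column arc} $(i+1,l)\to(i,j)$ for $0<j\leq l<m_y$. Its threshold is
\[
\min_{t_i\leq t\leq t'\leq t_{i+1}}\max\big(\norm{x(t)-y(s_j)},\norm{x(t')-y(s_l)}\big).
\]
\end{enumerate}
\end{definition}

The $O(m^3)$ finite thresholds are critical values in the sense of~\cite{AG,MP}, computed without regard to time. Let $\epsilon_0$ be the larger of the costs of $(0,0)$ and $(T,T)$.

For an edge $g$, let $\phi_g(\tau)$ be the least cost of a point of $g$ in the $\tau$-band. We put $\phi_g(\tau)=\infty$ if there is no such point, or if $g$ is on the boundary of the square. For an inner edge, $\phi_g$ is convex and non-increasing where it is finite. Once the band contains $g$, it equals the threshold of the row or column arc along $g$.

\begin{lemma}[Separating Time from Value]
\label{lem:route}
$E(\tau)$ is the minimum, over all routes, of the largest of the following numbers: $\epsilon_0$; the thresholds of the arcs leading from below the route to above it; and the values $\phi_g(\tau)$ of the edges that the route crosses.
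\end{lemma}
\begin{proof}
Every matching follows some route. By convexity, a route is followed by a matching in the band of cost at most $\epsilon$ exactly when $\epsilon\geq\epsilon_0$ and we can choose a monotone sequence of points, one on each crossed edge, all in the band and of cost at most $\epsilon$. This requires $\phi_g(\tau)\leq\epsilon$ for the crossed edges, which we now assume.

Monotonicity is automatic where the route turns. So consider a run of vertical edges crossed in row $j$, and let $[a_i,b_i]$ be the values of $s$ with cost at most $\epsilon$ on the edge at $t_i$. A non-decreasing choice exists exactly when
\[
\max(a_i,t_i-\tau)\leq\min(b_k,t_k+\tau)\qquad\text{for all }i\leq k\text{ in the run}.
\]
Our assumption gives $t_i-\tau\leq t_k-\tau\leq b_k$ and $a_i\leq t_i+\tau\leq t_k+\tau$. What remains is $a_i\leq b_k$, which says that the arc $(i,j)\to(k,j+1)$ has threshold at most $\epsilon$. The route crosses both of these edges exactly when $(i,j)$ is below it and $(k,j+1)$ is above it. Columns are treated in the same way. Order arcs and border arcs never lead from below a route to above it.
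\end{proof}

Given $(\tau,\epsilon)$, a vertex is a \emph{source} if it has height less than $-\tau$, or if it is the higher end of an edge $g$ with $\phi_g(\tau)>\epsilon$ whose lower end has height less than $-\tau$. Symmetrically, a vertex is a \emph{sink} if it has height greater than $\tau$, or if it is the lower end of an edge $g$ with $\phi_g(\tau)>\epsilon$ whose higher end has height greater than $\tau$.

\begin{proposition}[Blocking Paths]
\label{prop:block}
Let $\tau<T$ and $\epsilon\geq\epsilon_0$. Then $E(\tau)>\epsilon$ if and only if there is a directed path from a source to a sink, possibly of length zero, all of whose thresholds exceed $\epsilon$.
\end{proposition}
\begin{proof}
Suppose $E(\tau)\leq\epsilon$, and take the route of an optimal matching. The matching stays in the band, so vertices of height less than $-\tau$ are below the route. Edges with $\phi_g(\tau)>\epsilon$ are not crossed, so all sources are below it. Likewise all sinks are above it. No arc with threshold greater than $\epsilon$ leads from below to above, so there is no such path.

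Conversely, suppose there is no such path. Let $D$ be the set of vertices reachable from the sources using thresholds greater than $\epsilon$. The vertex $(m_x,0)$ is a source and $(0,m_y)$ is a sink. The border arcs and order arcs therefore make $D$ the set below some route.

Let $g$ be an edge crossed by this route. Its lower end is in $D$ and its higher end is not. Suppose $\phi_g(\tau)>\epsilon$. If $g$ is not contained in the band, then its higher end is a source or its lower end is a sink. Otherwise the arc from its lower to its higher end has threshold greater than $\epsilon$. Both cases are impossible, so Lemma~\ref{lem:route} gives $E(\tau)\leq\epsilon$.
\end{proof}

\section{Upper Bounds on the Trade-off Curve}
\label{sec:upper}

\subsection{Counting Plateaus}

By convexity, $\phi_g$ takes each finite value other than its minimum at most once. Lemma~\ref{lem:route} thus shows that every plateau value is $\epsilon_0$ or a threshold. In particular, there are $O(m^3)$ plateaus.

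Now let the sampling ratio be at most $\rho\leq m$, and scale time so that all segment durations lie in $[1,\rho]$. Call a directed path from $p$ to $q$ \emph{ascending} if each of its vertices has height between $h(p)-\rho$ and $h(q)+\rho$.

\begin{lemma}[A Small Family of Pairs]
\label{lem:pairs}
There is a set $\cF$ of $O(\rho m^2\log(2m/\rho))$ ordered pairs of vertices with the following property. For every ascending path and every arc $e$ of it, the path has a vertex $w$ before $e$ and a vertex $z$ after $e$ such that $(w,z)\in\cF$ or $w\succeq z$. Here $w$ and $z$ may be the ends of $e$.
\end{lemma}
\begin{proof}
For a power of two $H\leq m$, call $(i,j)$ an \emph{$H$-vertex} if $H$ divides $i$ or $j$. For $w=(i,j)$ and $z=(k,l)$, put $\Delta_1=i-k$ and $\Delta_2=l-j$. Let $\cF$ contain, for each $H$, all pairs of $H$-vertices for which one of $\Delta_1,\Delta_2$ lies in $[1,H]$ and the other in $[-6\rho H,H]$.

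There are $O(m^2/H)$ choices of $w$. Given $w$, the vertex $z$ lies in one of two rectangles with side lengths $H$ and $O(\min(\rho H,m))$. These contain $O(\min(\rho H,m))$ $H$-vertices. Each scale $H\leq m/\rho$ thus contributes $O(\rho m^2)$ pairs, and the larger scales contribute $O(\rho m^2)$ together.

Every arc moves at most one column to the left and at most one row up. Hence, if a path from $w$ to $z$ has no $H$-vertex in its interior, then $\Delta_1,\Delta_2\leq H$. If it has no $H$-vertex at all, then $\Delta_1,\Delta_2<H$, and so $h(z)-h(w)<2\rho H$.

Take an ascending path from $p$ to $q$. Deleting $e$ leaves a prefix and a suffix. Put
\[
D_1=\max_{\text{prefix}}h-h(p),\qquad D_2=h(q)-\min_{\text{suffix}}h,\qquad D=\min(D_1,D_2).
\]
Let $H$ be the largest power of two with $2\rho H\leq D$, or $H=1$ if there is none. Then $D<4\rho H$, and $H\leq m$ because $D\leq2T\leq2\rho m$. Both the prefix and the suffix contain an $H$-vertex. This is trivial for $H=1$, and otherwise each has a subpath which gains height at least $2\rho H$.

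Let $w$ be the last $H$-vertex of the prefix and $z$ the first of the suffix. Then $\Delta_1,\Delta_2\leq H$. Since the path is ascending, $h(w)-h(z)$ is at most $D_1+\rho$ and at most $D_2+\rho$. Hence $h(w)-h(z)<5\rho H$.

If $\Delta_1,\Delta_2\leq0$, then $w\succeq z$. Otherwise one of them lies in $[1,H]$, and contributes at most $\rho H$ to $h(z)-h(w)$. All durations are at least $1$, so the other is at least $-6\rho H$. Thus $(w,z)\in\cF$.
\end{proof}

\begin{proposition}[Number of Plateaus]
\label{prop:plateaus}
In any normed space, if the sampling ratio is at most $\rho\leq m$, then $E$ has $O(\rho m^2\log(2m/\rho))$ plateaus.
\end{proposition}
\begin{proof}
Let $\epsilon$ be a plateau value other than $\epsilon_0$ and $E(T)$. Choose $\tau$ on the plateau so that $\phi_g(\tau)=\epsilon$ holds only for edges whose row or column arc has threshold $\epsilon$. This excludes finitely many $\tau$. Sources and sinks below refer to $(\tau,\epsilon)$.

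By Proposition~\ref{prop:block}, there is no path from a source to a sink with thresholds greater than $\epsilon$. But there is one with thresholds at least $\epsilon$. To find it, apply the proposition with a value slightly smaller than $\epsilon$. If the first vertex of the resulting path is not a source for $(\tau,\epsilon)$, it is the higher end of an edge $g$ with $\phi_g(\tau)=\epsilon$ whose lower end is a source. We then prepend the arc along $g$. The last vertex is treated in the same way.

Start with the arcs of threshold greater than $\epsilon$, and insert those of threshold $\epsilon$ one at a time, until a path from a source to a sink appears. Take a shortest such path. It uses the last inserted arc $e$ exactly once. Its first vertex has height less than $-\tau+\rho$. The other vertices are not sources, so they have height at least $-\tau$. The symmetric statements hold for sinks, so the path is ascending.

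Let $w,z$ be given by Lemma~\ref{lem:pairs}. Before $e$ was inserted, $z$ was not reachable from $w$, as otherwise a sink would have been reachable from a source. In particular $w\not\succeq z$, and so $(w,z)\in\cF$. Moreover, $\epsilon$ is the largest number such that $z$ is reachable from $w$ using thresholds at least $\epsilon$. The pair therefore determines $\epsilon$, and there are at most $|\cF|+2$ plateaus.
\end{proof}

\subsection{Counting Pieces}

For the rest of this section the traces take values in $\reals^n$. Put $\nu=1$ for the $L_2$ norm, and $\nu=n$ for $L_1$ and $L_\infty$. Along an edge, the squared cost is piecewise quadratic with $O(\nu)$ pieces. The value $\phi_g(\tau)$ is attained at the point of $g$ in the band nearest to a fixed minimizer of the cost on $g$. Hence $\phi_g^2$ also has $O(\nu)$ quadratic pieces where it is finite.

\begin{proposition}[Number of Pieces]
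\label{prop:pieces}
The function $E$ has $O(\nu m^3)$ pieces.
\end{proposition}
\begin{proof}
The \emph{range} of an inner edge is the interval of values of $|h|$ on it. The edge is \emph{active} at $\tau$ if $\tau$ is interior to its range. Each grid line contains at most two active edges, so $O(m)$ edges are active at any $\tau$. Charge each pair of simultaneously active edges to the one whose range starts later. This shows that there are $O(m^3)$ such pairs.

Cut the $\tau$-axis at the ends of all ranges and plateaus, at the breakpoints of all $\phi_g^2$, and at the isolated intersections of the functions of simultaneously active edges. This makes $O(\nu m^3)$ cuts.

Between consecutive cuts, the graphs belonging to the active edges are pairwise equal or disjoint. For any other edge, $\phi_g$ is constantly $\infty$ or a threshold. By Lemma~\ref{lem:route}, $E$ is continuous there. If it is not constant, it is strictly decreasing, so it equals $\epsilon_0$ or a threshold at only finitely many points. It then follows the graph of a single active edge.
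\end{proof}

\subsection{Counting Pieces for Uniformly Sampled Traces}

Let $t_i=i$, $s_j=j$ and $T=m$. Only $O(m)$ edges are active for $0<\tau<1$. The preceding proof thus gives $O(\nu m^2)$ cuts in this interval, apart from the ends of plateaus.

Now fix an integer $K$ with $1\leq K<m$, and let $K<\tau<K+1$. The vertices of height $-K$ are the \emph{lower terminals}, and those of height $K$ are the \emph{upper terminals}. We number each kind from left to right. For a lower terminal $a$, let $f_a(\tau)$ be the maximum of $\phi_g(\tau)$ over the edges joining it to height $-K-1$. For an upper terminal $b$, define $\tilde f_b(\tau)$ likewise, using height $K+1$. In these functions we replace $\infty$ by a constant larger than $E(0)$.

Let $\cG(\tau)$ consist of the vertices with $|h|\leq K$ and the arcs between them of threshold at least $E(\tau)$. Let $\cR(\tau)$ be the set of pairs $(a,b)$ such that the upper terminal $b$ is reachable from the lower terminal $a$ in $\cG(\tau)$.

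\begin{lemma}
\label{lem:formula}
If $E(\tau)$ is neither $\epsilon_0$ nor a threshold, then it equals
\[
\Phi_K(\tau)=\max_{(a,b)\in\cR(\tau)}\min\big(f_a(\tau),\tilde f_b(\tau)\big),
\]
where an empty maximum is $0$.
\end{lemma}
\begin{proof}
Consider a shortest path in Proposition~\ref{prop:block}. An arc gains height only if it runs along a single edge $g$, and then $\phi_g(\tau)>\epsilon$. So a successor of a vertex of height less than $-K$ is again a source. The symmetric statement holds for sinks. Hence the path starts at a lower terminal $a$ with $f_a(\tau)>\epsilon$, ends at an upper terminal $b$ with $\tilde f_b(\tau)>\epsilon$, and stays within $|h|\leq K$.

Apply the proposition with $\epsilon=E(\tau)$, and with all slightly smaller $\epsilon$. In both cases the available arcs within $|h|\leq K$ are those of $\cG(\tau)$. The first case gives $\Phi_K(\tau)\leq E(\tau)$, and the second gives the reverse inequality.
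\end{proof}

The graph $\cG(\tau)$ only grows with $\tau$, also when $K$ increases. Within each interval $(K,K+1)$, insert its new arcs one at a time. Let $q_K$ be the number of insertions which enlarge $\cR$.

\begin{lemma}
\label{lem:changes}
We have $\sum_K q_K=O(m^2\log(2m))$.
\end{lemma}
\begin{proof}
Suppose that inserting $e$ adds $(a,b)$ to $\cR$. A simple path from $a$ to $b$ in $\cG$ is ascending and uses $e$. As in Proposition~\ref{prop:plateaus}, Lemma~\ref{lem:pairs} gives a pair $(w,z)\in\cF$ such that $z$ becomes reachable from $w$ in $\cG$ at this insertion. This happens at most once to each pair.
\end{proof}

\begin{lemma}[Exchange]
\label{lem:exchange}
If $(a,b),(a',b')\in\cR$ with $a\leq a'$ and $b\geq b'$, then $(a,b'),(a',b)\in\cR$.
\end{lemma}
\begin{proof}
Draw the arcs as straight segments. The two paths cross the strip $|h|\leq K$ with their ends in opposite orders. So some arc $p\to q$ of one meets some arc $p'\to q'$ of the other, at a point $o$. It suffices to show that $p$ reaches $q'$ and $p'$ reaches $q$. Recall that $\cG$ contains all order arcs between its vertices.

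Only order arcs have vertices in their interiors. So if $o$ is a vertex, then $p$ and $p'$ reach $o$, and $o$ reaches $q$ and $q'$. If both arcs are order arcs, then $p,p'\succeq o\succeq q,q'$. For the remaining cases, count vertical border arcs as row arcs and horizontal ones as column arcs. The reflection $(i,j)\mapsto(m-j,m-i)$ preserves $\succeq$ and interchanges these two shapes. We may thus assume that $p=(i,j)$ and $q=(k,j+1)$ with $i\leq k$, and that $o$ lies strictly between rows $j$ and $j+1$.
\begin{itemize}
\item If $p'\to q'$ is an order arc, then $p'\succeq o\succeq q'$ gives $p'\succeq q$ and $p\succeq q'$.
\item If it is a column arc $(c+1,l)\to(c,l')$, then $i\leq c<k$ and $l'\leq j<l$. Again $p'\succeq q$ and $p\succeq q'$.
\item If it is a row arc, the two arcs span nested sets of columns. If $p\to q$ is the outer one, then $p\succeq p'$ and $q'\succeq q$, and the inner arc completes both connections. The other case is symmetric.\qedhere
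\end{itemize}
\end{proof}

Call a terminal \emph{used} if it occurs in a pair of $\cR$. Let $\overline{\cR}$ be the set of all $(a,b)$ for which there are $(a_1,b_1),(a_2,b_2)\in\cR$ with $a_1\leq a\leq a_2$ and $b_2\leq b\leq b_1$. Directly from this definition, $\overline{\cR}$ grows with $\cR$, its rows and columns are intervals, and it contains the bounding box of every product set contained in $\cR$.

Moreover, \emph{a pair of used terminals in $\overline{\cR}$ belongs to $\cR$}. Indeed, Lemma~\ref{lem:exchange} shows that if $a_1$ and $a_2$ are both related to some upper terminal, then so is every used terminal between them. The same holds with lower and upper interchanged. The lemma also gives $\{a_1,a_2\}\times\{b_1,b_2\}\subseteq\cR$. So $a$ is related to $b_1$ and $b_2$, and hence to $b$.

We use the following consequence of the bounds on Davenport--Schinzel sequences of order four~\cite{SA}. The pointwise maximum of $k$ polynomials of degree at most two, each restricted to an interval, has $O(k\log(2k))$ pieces. We apply this to the squares of our functions, which are all non-negative.

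\begin{proposition}[Number of Pieces under Uniform Sampling]
\label{prop:uniform}
For uniformly sampled traces, $E$ has $O(\nu m^2\log^4(2\nu m))$ pieces.
\end{proposition}
\begin{proof}
Put $\Lambda=\lceil\log_2(2\nu m)\rceil$ and fix $K$. Every interval of terminals is a union of at most $2\Lambda$ dyadic intervals. As $\tau$ increases, we maintain a collection of rectangles $I\times I'$ with dyadic sides, which cover $\cR$ and are contained in $\overline{\cR}$.

Initially $\cR$ is a union of at most $m$ product sets, one for each lower terminal. Inserting an arc $p\to q$ adds one product set: the lower terminals that reach $p$, times the upper terminals that $q$ reaches. For each initial set, and each set that enlarges $\cR$, we add $O(\Lambda^2)$ rectangles which tile its bounding box.

Whenever more than $4\Lambda$ rectangles share the side $I$, or share the side $I'$, we replace them by at most $2\Lambda$ rectangles tiling their bounding box. This box lies in $\overline{\cR}$, since rows and columns are intervals. A replacement decreases the size of the collection by more than the number of rectangles it creates. Hence $O((m+q_K)\Lambda^2)$ rectangles are created in all.

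Let $F_I(\tau)$ be the maximum of $f_a(\tau)$ over the currently used $a\in I$, or $0$ if there are none. Define $\tilde F_{I'}$ similarly. Then $\Phi_K$ is the maximum of $\min(F_I,\tilde F_{I'})$ over the current rectangles.

A terminal stays used once it is used, so $F_I$ has $O(\nu|I|\Lambda)$ pieces. All the functions $F_I$ and $\tilde F_{I'}$ together have $O(\nu m\Lambda^2)$ breakpoints, and each breakpoint affects at most $4\Lambda$ current rectangles. The functions $\min(F_I,\tilde F_{I'})$, restricted to the lifetimes of their rectangles, thus have $O(\nu m\Lambda^3+q_K\Lambda^2)$ pieces in total. Their maximum $\Phi_K$ has $O(\nu m\Lambda^4+q_K\Lambda^3)$ pieces. By Lemma~\ref{lem:changes}, the sum over $K$ is $O(\nu m^2\Lambda^4)$.

By Lemma~\ref{lem:formula}, $E$ agrees with $\Phi_K$ except on plateaus and at finitely many points. Since $E$ is monotone, it cannot differ from $\Phi_K$ at an isolated point inside a piece. Each plateau adds at most two pieces, and Proposition~\ref{prop:plateaus} bounds their number.
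\end{proof}

\section{Constructing Traces with Many Plateaus}
\label{sec:lower}

We work in a plane with an arbitrary norm. The trace $x$ will rest at the origin, apart from short excursions to very distant points. Near $y$, a ball around such a point is almost a half-plane, so the construction can be designed with linear functions.

\subsection{Spikes}

A \emph{spike} at the integer time $t$ with \emph{tip} $p$ is the motion $x(t+\theta)=(1-|\theta|)p$ for $|\theta|\leq1$. Let $x$ consist of non-overlapping spikes, and be $0$ elsewhere. A \emph{$\tau$-placement} assigns to each spike a time $s$ of $y$, within $\tau$ of the time of the spike, such that these times are non-decreasing. Its cost is the largest of the distances $\norm{p-y(s)}$.

\begin{lemma}
\label{lem:spikes}
Let $y$ be $\kappa$-Lipschitz with $\norm{y}_{\sup}\leq Y$, on a time interval of length $T$. If all tips have norm at least $2Y+\kappa T$, then $E(\tau)$ is the least cost of a $\tau$-placement.
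\end{lemma}
\begin{proof}
A matching in the band gives a placement of no larger cost. Conversely, let $r$ interpolate a placement linearly, fixing the ends of the time interval. Its graph is a matching in the band, and $r$ is $T$-Lipschitz. During a spike placed at $s$,
\[
\norm{x(t+\theta)-y(r(t+\theta))}\leq(1-|\theta|)\norm{p-y(s)}+|\theta|(Y+\kappa T)\leq\norm{p-y(s)}.
\]
Outside the spikes the distance is at most $Y$.
\end{proof}

A norm is differentiable on a dense set of directions. Choose such a unit vector $e_u$, with derivative $u$. Choose another, $e_v$, with derivative $v$, such that $|u(e_v)|<1$. The functionals $u,v$ have dual norm one and $v(e_v)=1$. They are therefore independent, and we use them as coordinates. Put $e_{-v}=-e_v$.

Each spike will be specified by a functional $\ell\in\{u,v,-v\}$ and a number $\gamma$. Its tip is $(R-\gamma)e_\ell$, where $R$ is common to all spikes. Its \emph{depth} at $s$ is $\ell(y(s))+\gamma$, and its \emph{true depth} is $R-\norm{(R-\gamma)e_\ell-y(s)}$. By differentiability, their difference tends to $0$ uniformly in $s$ as $R\to\infty$.

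Once $y$ and the numbers $\gamma$ are fixed, we take $R$ so large that this difference is at most $1/10$ and Lemma~\ref{lem:spikes} applies. Then $R-E(\tau)$ is the maximum, over $\tau$-placements, of the smallest true depth.

For $L_2$ and $L_\infty$ we can take $e_u=(1,0)$ and $e_v=(0,1)$, and for $L_1$ the vectors $(\frac12,\pm\frac12)$. Once $R$ exceeds a constant multiple of $Y+|\gamma|$, the difference is $0$ for $L_1$ and $L_\infty$, and $O(Y^2/R)$ for $L_2$. So for these norms $R$ is polynomial in the other parameters.

\subsection{The Two Traces}

The spikes come in bursts. At each plateau, one block of consecutive spikes is confined to a single segment of $y$, and the two ends of the block determine the cost. As $\tau$ grows, spikes escape one by one from the end of the block. Now and then a spike escapes from its beginning, and this lets the others return. The segment and the two ends of the block behave like the three digits of a counter.

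Let $N,M\geq1$ be integers, and put
\[
L=MN,\qquad P=6N+2,\qquad Q=8NL,\qquad W=2PQ,\qquad Z=8LW,\qquad U=\frac{3NQ}{Q-1}.
\]
We shift time so that the traces are defined on $[-3LP,3LP]$.

\head{The Trace $y$.}
The vertices of $y$ are as follows.
\[
\begin{array}{l|l|l|l}
\text{time} & u & v & \\ \hline
-3LP & Z & Z-3LW & \\
-2 & Z & Z-4Q & \\
-1 & -1 & Z-4Q & \\
jP & jW-1 & jW+2Q-2 & 0\leq j\leq 3L\\
jP+1 & jW+U & jW-6NQ & 0\leq j<3L\\
jP+6N+1 & jW+U & jW & 0\leq j<3L
\end{array}
\]
We abbreviate $u(y(s))$ and $v(y(s))$ to $u(s)$ and $v(s)$. The function $v$ is non-decreasing up to time $-1$, and $u$ is non-decreasing from time $-1$ on. For $s\geq0$ we have $v(s)\leq4LW$. Three kinds of segments will matter.
\begin{itemize}
\item On the \emph{entrance} $[-3LP,-2]$, we have $u(s)=Z$ and $v(s)=Z+2Qs\geq5LW$.
\item On \emph{passage $j$}, the interval $[jP,jP+1]$, the value $u-jW$ increases from $-1$ to $U$, and
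\begin{equation}
\label{eq:passage}
(2Q-2)(u(s)-jW)+(v(s)-jW)=0.
\end{equation}
\item On \emph{ramp $j$}, the interval $[jP+1,jP+6N+1]$, we have $v(s)=jW+Q(s-jP-6N-1)$.
\end{itemize}

\head{The Trace $x$.}
There are $M$ bursts, numbered $0\leq b<M$. Burst $b$ has spikes $G_c$ and $A_c$ for each $c=bN+i$ with $0\leq i<N$, and spikes $B_{b,k}$ for $1\leq k\leq N$. We call the spikes $G_c$ \emph{gates}.
\[
\begin{array}{l|l|l}
\text{spike} & \text{time} & \text{depth at }s\\ \hline
G_c & \sigma_c=bP+4i+1 & -v(s)+Z+2Q\sigma_c-4N(c+1)\\[2pt]
A_c & \sigma_c+2 & u(s)-bW+4Nc\,\frac{2Q-1}{2Q-2}\\[2pt]
B_{b,k} & bP+6N+1-2k & v(s)-bW+(2Q-1)k
\end{array}
\]
The times in burst $b$ are the odd integers from $bP+1$ to $bP+6N-1$. The gates and the $A$-spikes alternate, and are followed by $B_{b,N},\dots,B_{b,1}$.

\subsection{Locating the Plateaus}

Fix integers $J,c,k$ with $L<J\leq2L$, $0\leq c<L$ and $1\leq k\leq N$. Let $b=\lfloor c/N\rfloor$ and $j=J+b$. Put
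\[
d=JW+4Nc+k,\qquad\tau=JP+\frac{4Nc+2k-\theta}{Q},\qquad\text{where }\tfrac13\leq\theta\leq\tfrac23.
\]
Note that $j<3L$, $d+1\leq3LW$, and $JP<\tau<JP+1$. The spikes from $A_c$ to $B_{b,k}$, inclusive, form the \emph{block}.

\begin{lemma}[Depths]
\label{lem:depths}
The following statements hold.
\begin{enumerate}
\item[(a)] On the entrance, all $A$-spikes and $B$-spikes have depth at least $d+1$. At times $s\geq0$, all gates have depth at least $d+1$.
\item[(b)] For every spike time $t$, the time $t-\tau$ lies on the entrance. The depth of $G_{c'}$ at $\sigma_{c'}-\tau$ is at least $d+1$ if $c'<c$, and at most $d-1$ if $c'=c$.
\item[(c)] If $t$ is the time of $B_{b,l}$, then $t+\tau$ lies on ramp $j$. The depth of $B_{b,l}$ there is $d+k-l-\theta$.
\item[(d)] The depth of $A_c$ at $jP$ is at most $d-1$.
\item[(e)] Some point of passage $j$ gives depth at least $d$ to the whole block. Every non-decreasing placement of the block on passage $j$ gives depth at most $d$ to $A_c$ or to $B_{b,k}$.
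\end{enumerate}
\end{lemma}
\begin{proof}
(a) The depths are at least $5LW-LW$ and $Z-4NL-4LW$, respectively. Both numbers are at least $3LW$.

(b) The first claim follows from $0<t<LP$. The depth in question is
\[
2Q\tau-4N(c'+1)=d+4N(c-c'-1)+3k-2\theta,
\]
and $1\leq 3k-2\theta\leq3N$.

(c) We have $t+\tau=jP+6N+1-2l+(4Nc+2k-\theta)/Q$, which lies on ramp $j$. The depth is
\[
JW+(-2lQ+4Nc+2k-\theta)+(2Q-1)l=d+k-l-\theta.
\]

(d) The depth is $JW-1+4Nc+4Nc/(2Q-2)$, and the last fraction is at most $1$.

(e) Consider the point of the passage with $u-jW=k-4Nc/(2Q-2)\in[0,N]$. By~\eqref{eq:passage}, both $A_c$ and $B_{b,k}$ have depth $d$ there. The other $A$-spikes and $B$-spikes of the block have larger indices, and hence larger depths. The gates are covered by~(a).

Next, let $A_c$ and $B_{b,k}$ be placed at $s\leq s'$ on the passage, with depths $d_A$ and $d_B$. Since $v(s')\leq v(s)$, Equation~\eqref{eq:passage} gives $(2Q-2)d_A+d_B\leq(2Q-1)d$.
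\end{proof}

Let $d^*$ be the maximum, over non-decreasing placements of the block on passage $j$, of the smallest true depth in the block. This number does not depend on $\theta$. By~(e), $|d^*-d|\leq1/10$.

\begin{lemma}
\label{lem:value}
For every $\theta\in[\frac13,\frac23]$ we have $E(\tau)=R-d^*$.
\end{lemma}
\begin{proof}
We first give a $\tau$-placement whose smallest true depth is $d^*$.
\begin{enumerate}
\item Place each spike before $G_c$ at its own time minus $\tau$, and place $G_c$ at $jP$. By~(a) and~(b), these spikes have depth at least $d+1$.
\item Place the block on passage $j$ so as to attain $d^*$.
\item Place each $B_{b,l}$ with $l<k$ at its own time plus $\tau$. By~(c), it has depth at least $d+\frac13$.
\item For $b'>b$, place all of burst $b'$ at the point of passage $J+b'$ given by~(e) for the triple $(J,b'N,1)$. Its $A$-spikes and $B$-spikes have depth at least $JW+4N(c+1)+1\geq d+1$. Its gates are covered by~(a).
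\end{enumerate}
These times are non-decreasing. A spike of burst $b'\geq b$ placed on passage $J+b'$ is delayed by an amount between $0$ and $JP<\tau$, so this is a $\tau$-placement. Outside the block, all true depths are at least $d+\frac13-\frac1{10}>d^*$.

Conversely, take any $\tau$-placement with all true depths at least $d^*$. All its depths are at least $d-\frac15$. The gate $G_c$ is placed no earlier than $\sigma_c-\tau$. By~(b) and the monotonicity of $v$, its depth is at most $d-1$ on $[\sigma_c-\tau,-1]$. So it is placed after time $-1$, and hence so is $A_c$. By~(d) and the monotonicity of $u$, the spike $A_c$ is then placed after $jP$.

The spike $B_{b,k}$ is placed no later than its own time plus $\tau$. Since $v$ increases on ramp $j$, statement~(c) shows that its depth is at most $d-\frac13$ on the part of the ramp available to it. So it is placed before $jP+1$. The whole block thus lies on passage $j$, and the smallest true depth is at most $d^*$.
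\end{proof}

\begin{proposition}[Many Plateaus]
\label{prop:lower}
Let $m\geq64$ and $1\leq\rho\leq m$. For every norm on $\reals^2$ there are traces with at most $m$ segments each and sampling ratio at most $\rho$, for which $E$ has $\Omega(\rho m^2)$ plateaus with positive values. The implied constant is absolute.
\end{proposition}
\begin{proof}
The $NL^2$ triples $(J,c,k)$ give distinct integers $d$, because $k<4N$ and $4Nc+k<W$. So they give distinct numbers $d^*$. By Lemma~\ref{lem:value}, each gives a plateau. Its value is positive, since no tip lies on $y$.

All vertices of the two traces are at integer times. Add all multiples of $N$ as sample times of both traces. All durations then lie in $[1,N]$. As $P\leq8N$, this adds at most $48L+1$ samples, and each trace has at most $64L$ segments. Take $N=\min(\lfloor\rho\rfloor,\lfloor m/64\rfloor)$ and $M=\lfloor m/(64N)\rfloor$. Then $N\geq\rho/128$ and $m/128\leq L\leq m/64$.
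\end{proof}

\begin{remark}
The second dimension is needed for this many plateaus. For real-valued traces, the threshold of a row arc is the maximum of three numbers: the distances of $x(t_i)$ and $x(t_k)$ from the segment of $y$, and $\pm(x(t_i)-x(t_k))/2$, with the sign given by the direction of that segment. Column arcs are similar. So there are only $O(m^2)$ distinct thresholds, and $O(m^2)$ plateaus, however the traces are sampled.
\end{remark}

\section{The Complexity of the Trade-off Curve}
\label{sec:final}

Propositions~\ref{prop:scales} and~\ref{prop:plateaus}--\ref{prop:lower} together give the following result.

\begin{theorem}
\label{thm:main}
Consider pairs of polygonal traces $x,y$ on a common time interval, with at most $m\geq64$ segments each.
\begin{enumerate}
\item Fix any normed space of dimension at least two, and let $1\leq\rho\leq m$. Among pairs with sampling ratio at most $\rho$, the maximum number of plateaus of the trade-off curve is
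\[
\Omega(\rho m^2)\qquad\text{and}\qquad O\big(\rho m^2\log(2m/\rho)\big).
\]
The same bounds hold for the function $\lambda\mapsto S_\lambda(x,y)$.
\item In $\reals^n$ with $n\geq2$, let $\nu=1$ for the $L_2$ norm and $\nu=n$ for $L_1$ and $L_\infty$. The maximum number of pieces of the trade-off curve is $\Omega(m^3)$ and $O(\nu m^3)$. Among uniformly sampled pairs, it is $\Omega(m^2)$ and $O(\nu m^2\log^4(2\nu m))$.
\end{enumerate}
\end{theorem}

\head{Consequences for Algorithms.}
For $L_1$, $L_2$ and $L_\infty$, all numbers in our construction are rationals with $O(\log m)$ bits. Even on such inputs in the plane, an algorithm which lists the pieces of the trade-off curve needs $\Omega(m^3)$ time. So does an algorithm which lists the values that the distance takes on intervals of time scales. In particular, the cubic list of critical values in~\cite{MP} cannot be shortened by more than a constant factor in the worst case, if it is to serve for every time scale. For uniformly sampled traces, in contrast, only $O(m^2\log m)$ critical values are the distance on an interval of scales.

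\section{Conclusion}
\label{sec:conclusion}

For $L_1$, $L_2$ and $L_\infty$ in fixed dimension $n\geq2$, the trade-off between timing error and value error has cubic size in the worst case, and near-quadratic size for uniformly sampled traces. In between, the worst-case number of plateaus grows linearly with the sampling ratio, up to a logarithmic factor.

Three questions remain open. We do not know whether the logarithm in Theorem~\ref{thm:main}(1) is needed. For intermediate sampling ratios and for real-valued traces, our subcubic bounds count only the plateaus, and we have not extended them to the sloped pieces. Finally, our upper bounds concern the size of the curve. It would be useful to have an algorithm which constructs it in time close to these bounds.

\end{document}
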